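# Integral Action under Large Uncertainty: Necessary and Sufficient Conditions for Smooth Regulation of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one time-invariant $C^1$ output feedback can regulate, robustly and with an exponentially stable equilibrium, a family of multi-input multi-output nonlinear processes indexed by an unknown constant which is not small. For compact families that are observable, constant included, and stabilizable by state feedback, this is possible if and only if a scheduled linear problem is solvable. For compact families that are stable under constant inputs, we give the exact condition for regulation from steady-state data. It asks for a nonsingular deformation of the open loop into the zero-error constraint, through static feedbacks which may be scheduled. When one deformation serves a whole compact set of steady-state gains, a linear low-gain chain of integrators regulates all uniformly Lipschitz and uniformly exponentially stable processes with these gains, globally in the state and in the disturbance. Otherwise no $C^1$ controller does. An example shows that the three conditions of the linear theory can hold at every operating point while no regulator exists.

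**Index Terms.** Robust regulation, nonlinear control, output feedback, integral action, non-resonance, gain scheduling, singular perturbations.

## I. Introduction

Integral action is used to remove the offset caused by constant disturbances and modelling errors. These are often large, and a designer needs to know how much of them one controller can absorb.

For linear systems with additive disturbances the answer is classical [2], [3]. Robust regulation is possible if and only if the system is

- (a) detectable,
- (b) stabilizable,
- (c) non-resonant, that is, its system matrix from the input to the regulated output is right invertible at zero frequency.

The size of the disturbances plays no role.

Astolfi and Praly [1] showed that nonlinear counterparts of (a)–(c) are sufficient, with no normal form or minimum phase assumption. They pointed out that one feature of the linear result is lost: the perturbations have to be small. Our purpose is to find what replaces (a)–(c) when they are not.

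The nonlinear results we know for large perturbations rely on additional structure. Minimum phase systems are treated in [4], [5]. For stable processes, Desoer and Lin [6] ask for a strongly monotone steady-state map. Simpson-Porco [7] weakens this to contraction of the slow dynamics, which is also the condition in [9]. Sufficient incremental conditions for global regulation are given in [8], and exact PI and PID gain regions for first and second order classes in [10].

For stable linear plants, Morari [11] gave determinant and eigenvalue conditions on the steady-state gain. Gündeş [12] gave necessary conditions and a separate sufficient one for finite families. Scalar gain and phase uncertainty is solved by conformal mapping in [13]. The impossibility result of [14] concerns oscillating disturbances.

We prove three results.

1. For a compact family of possibly unstable processes, under observability and state feedback assumptions, a regulator exists if and only if the linearizations admit linear regulators scheduled on a manifold of steady states (Proposition 1). In the square case, when the steady-state input and output determine the unknown constant, this reduces to (a)–(c) at each operating point (Corollary 1).
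2. For a compact family of stable or pre-stabilized processes, regulation from steady-state data is possible if and only if a scheduled path condition holds (Proposition 2).
3. For global regulation of stable processes under arbitrary input and output offsets, with steady-state gains in a compact set, the exact condition is the existence of a single path. A linear controller is then enough (Proposition 3). For a star-shaped set of square gains, the condition says only that each gain is invertible (Corollary 2). No monotonicity or common metric is needed.

Several ingredients are borrowed. Scheduling on linearizations comes from [15], [16], and identifying before steering from [17]. The chain of integrators is a dynamic version of the method of continuity [18, Theorem 5.2] and of its nested iterative form [19]. Lemmas 2 and 4 are versions of classical singular perturbation results [20], [21], proved here because we need uniform constants. For necessity we view a controller as a curve of subspaces [22] and follow it along the positive real axis, as in [23].

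Section II states the results. Sections III and IV contain the designs and Section V the proofs of the propositions. Section VI gives examples, one of which shows that the smallness requirement cannot simply be dropped from results like [1].

### Notations

LES, GAS and GES stand for locally exponentially, globally asymptotically and globally exponentially stable. $DH$ is the Jacobian matrix of $H$. The first $r$ components of a vector $y\in\mathbb R^p$ form $y_r$, and the first $r$ rows of a matrix $G$ form $G_r$. We let
$$Z=\{(u,y)\in\mathbb R^m\times\mathbb R^p:\ y_r=0\}.$$

We often use the following standard total stability property (compare [1, Lemma 4]).

**(T)** Let a $C^1$ vector field have a LES equilibrium which attracts a compact set. Then every vector field that is $C^1$-close enough to it, on a suitable compact set, has exactly one equilibrium nearby. This equilibrium depends continuously on the field, is LES, and attracts the same compact set. Its local basin, the bounds on the solutions and their convergence are uniform.

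In particular, these properties are uniform over compact families.

## II. Robust Regulation under Large Uncertainty

### A. Problem Statement and Assumptions

The process belongs to the family
$$\dot x=f(x,u,w),\qquad y=h(x,u,w).\tag{1}$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $u$ lies in an open convex set $\mathcal U\subset\mathbb R^m$ containing $0$. The unknown constant $w$ lies in a compact metric space $W$. The functions $f,h$ and their derivatives in $(x,u)$ are continuous. The static case $n=0$ is allowed. The output to be regulated is $y_r$, with $r\le m$.

A *controller* is a system
$$\dot\eta=F(\eta,y),\qquad u=k(\eta),\qquad \eta(0)=\eta_0,\tag{2}$$
of any finite dimension, with $F,k$ of class $C^1$ and $k$ valued in $\mathcal U$. Its *$\varepsilon$-version* has $\varepsilon F$ in place of $F$.

Let $X_0$ be a nonempty compact set of initial states. The controller is a *regulator on $X_0$* if the following holds for each $w$. The closed loop has a LES equilibrium which attracts $X_0\times\{\eta_0\}$ and at which $y_r=0$, and this remains true for every $C^1$ process close enough to process $w$ in the $C^1$ norm on a suitable compact set. So we ask for the unstructured robustness of [1] around each member of the family.

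*Operating points* are continuous functions $(x^*,u^*):W\to\mathbb R^n\times\mathcal U$ such that $f(x^*(w),u^*(w),w)=0$ and such that $y^*(w)=h(x^*(w),u^*(w),w)$ satisfies $y_r^*(w)=0$. We denote by $(A_w,B_w,C_w,D_w)$ the linearization of (1) there.

**Assumption 1.** There is a compact set $X_1$ such that, for each $\delta>0$, there are $T>0$ and a $C^1$ input $u_\delta:[0,T]\to\mathcal U$ with the following property. All solutions with $(x(0),w)\in X_0\times W$ are defined on $[0,T]$ and end in $X_1$, and any two with the same output satisfy
$$|x(T)-x'(T)|+d(w,w')<\delta .\tag{3}$$

**Assumption 2.** There is a function $\beta:\mathbb R^n\times W\to\mathcal U$, continuous together with $\partial\beta/\partial x$, such that $\beta(x^*(w),w)=u^*(w)$ and, under $u=\beta(x,w)$, the point $x^*(w)$ is LES and attracts $X_1$.

Assumption 1 holds, for instance, if one $C^1$ input keeps the solutions defined and distinguishes the points of $X_0\times W$. Assumption 2 asks for a solution when $x$ and $w$ are known. In our second and third results, both are replaced by the following one.

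**Assumption 3.** For each constant $(u,w)\in\mathcal U\times W$, system (1) has a GAS and LES equilibrium $\pi(u,w)$.

System (1) may then be a process already closed with an inner stabilizing loop. Its *steady-state map* is
$$H_w(u)=h(\pi(u,w),u,w),$$
and the matrices $DH_w(u)$ are its *steady-state gains*. By (T) and the implicit function theorem, $\pi$ and $\partial\pi/\partial u$ are continuous. Hence $\mathcal H=\{H_w:w\in W\}$ is a compact metrizable space for $C^1$ convergence on compact sets.

### B. Main results

The *characteristic* of the linear controller
$$\dot\xi=M\xi+Ly,\qquad u=K\xi\tag{4}$$
is the subspace $\{(K\xi,y):M\xi+Ly=0\}$ of its steady input-output pairs.

A *schedule* for given operating points is a triple $(E,\iota,\theta)$, where

- $E$ is a $p$-dimensional embedded $C^1$ submanifold of a Euclidean space;
- $\iota=(\bar u,\bar y):E\to Z\cap(\mathcal U\times\mathbb R^p)$ is a $C^1$ immersion;
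- $w\mapsto\theta_w\in E$ is continuous and $\iota(\theta_w)=(u^*(w),y^*(w))$.

We let $\Theta=\{\theta_w:w\in W\}$. The manifold $E$ will be the state space of the integral action.

**Condition 1.** There are a schedule and continuous matrix functions $(M,L,K)$ on $\Theta$ such that, for each $w$, the controller (4) evaluated at $\theta_w$ stabilizes $(A_w,B_w,C_w,D_w)$ and its characteristic contains the range of $d\iota(\theta_w)$.

**Proposition 1.** *Let operating points be given and suppose Assumptions 1 and 2 hold. There is a regulator on $X_0$ with these operating points as equilibria if and only if Condition 1 holds. Necessity requires neither assumption.*

*Proof:* See Section V-A.

**Corollary 1.** *Suppose moreover that $m=r$ and that $w\mapsto(u^*(w),y^*(w))$ is injective. Then such a regulator exists if and only if (a), (b), (c) hold for each linearization.*

Without injectivity the situation changes. An immersion is locally injective, so $\theta_w$ is constant on any connected set of parameters sharing the same $(u^*,y^*)$. One linear controller must then stabilize all the corresponding linearizations. For unstable processes no simple test for this is to be expected [24]. For stable ones, we can say exactly what is achievable from steady-state data.

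Consider the static family $y=H(u)$, with parameter $H\in\mathcal H$. A matrix $\Lambda=(P\ \ Q)$, with $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{m\times p}$, represents the static feedback $Pu+Qy=0$. The open loop is $(I\ \ 0)$.

**Condition 2.** There are operating points $u^*(H)$ for the static family, a schedule for them, and a continuous function $\Lambda=(P\ \ Q)$ on $[0,1]\times\Theta$ such that, for all $H\in\mathcal H$ and $t\in[0,1]$,
$$\Lambda(0,\theta_H)=(I\ \ 0),\qquad \Lambda(1,\theta_H)\,d\iota(\theta_H)=0,$$
$$\det\big[P(t,\theta_H)+Q(t,\theta_H)\,DH(u^*(H))\big]\neq0 .$$

**Proposition 2.** *Under Assumption 3, the following are equivalent.*

1. *Condition 2 holds.*
2. *There is a controller with the following property. For every family satisfying Assumption 3 with steady-state maps in $\mathcal H$, and every $X_0$, its $\varepsilon$-version is a regulator on $X_0$ for all small $\varepsilon>0$, with equilibria independent of $\varepsilon$.*
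3. *The family $\dot x=-x+H(u)$, $y=x$, $H\in\mathcal H$, has a regulator on some $X_0$. Here a direct feedthrough $u=k(\eta,y)$ is allowed.*

*If $w\mapsto H_w$ is injective, they are also equivalent to:*

4. *For the given family (1) and some $X_0$, there is a controller whose $\varepsilon$-version is a regulator for all small $\varepsilon>0$, with equilibria independent of $\varepsilon$.*

*Proof:* See Section V-B.

The regulators built for these two propositions have a prescribed initial state and a start-up phase which runs once. The next result has neither, and it is global in the disturbances. Let $\mathcal U=\mathbb R^m$ and let $\mathcal G$ be a nonempty compact set of $p\times m$ matrices.

**Condition 3.** There is a continuous path $\Lambda=(P\ \ Q)$ on $[0,1]$ such that
$$\Lambda(0)=(I\ \ 0),\qquad \ker\Lambda(1)\subset Z,\qquad \det[P(t)+Q(t)G]\neq0\quad\forall t\in[0,1],\ \forall G\in\mathcal G .$$

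Let $\mathcal P(\mathcal G,\ell,c,\lambda)$ be the class of $C^1$ processes, of any state dimension, such that

- $f$ and $h$ are $\ell$-Lipschitz in $(x,u)$;
- for each constant $u$ there is an equilibrium $\pi(u)$ with $|x(t)-\pi(u)|\le ce^{-\lambda t}|x(0)-\pi(u)|$ along all solutions;
- all steady-state gains lie in $\mathcal G$.

This class is invariant under constant input and output offsets of any size.

**Proposition 3.** *Let $\mathcal H_0$ be any set of $C^1$ maps $\mathbb R^m\to\mathbb R^p$ with $\{DH(v):H\in\mathcal H_0,\ v\in\mathbb R^m\}=\mathcal G$. The following are equivalent.*

1. *Condition 3 holds.*
2. *There is a linear controller such that, for all $\ell,c,\lambda>0$ and all small enough $\varepsilon>0$, its $\varepsilon$-version gives every process of $\mathcal P(\mathcal G,\ell,c,\lambda)$ a GES equilibrium with $y_r=0$.*
3. *There is a $C^1$ controller, possibly with direct feedthrough, which gives a GAS and LES equilibrium with $y_r=0$ to each process*
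$$\dot x=-x+H(u+d_u)+d_y,\quad y=x,\qquad H\in\mathcal H_0,\ (d_u,d_y)\in\mathbb R^{m+p}.\tag{5}$$

*Under Condition 3, the linear controller can be chosen so that it also regulates any family satisfying Assumption 3 with gains in $\mathcal G$, from any compact set of closed-loop states, for small enough $\varepsilon$.*

*Proof:* See Section V-C.

The set $\mathcal H_0$ may consist of one known nonlinear map. It may also consist of the linear maps $u\mapsto Gu$. Thus a common global regulator for the first order linear plants with gains in $\mathcal G$ exists exactly when there is one for the whole nonlinear class.

**Corollary 2.** *Let $m=r$ and let $\{G_r:G\in\mathcal G\}$ be star-shaped. Then Condition 3 holds if and only if every $G_r$ is invertible.*

For star-shaped uncertainty, of any structure, integral action therefore works up to the first resonant gain.

**Remark 1.** If $\mathcal G$ is semi-algebraic with rational data, so is the set of matrices $\Lambda$ with $\det(P+QG)\ne0$ on $\mathcal G$. Condition 3 asks whether the connected component of $(I\ \ 0)$ in this set meets another semi-algebraic set. It is therefore decidable [25].

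## III. Design of the Integral Action

### A. Robustness and the equilibria of the controller

**Lemma 1.** *A controller is a regulator on $X_0$ if and only if, for each $w$, the closed loop has a LES equilibrium $(x_w,\eta_w)$, with output $y_w$, which attracts $X_0\times\{\eta_0\}$, and*
$$F(\eta,y)=0\ \Rightarrow\ y_r=0\qquad\text{for }(\eta,y)\text{ near }(\eta_w,y_w).\tag{6}$$

*Proof:* Sufficiency follows from (T). Conversely, let $(\eta,y)$ be a zero of $F$ near $(\eta_w,y_w)$. Add to $f$ the small constant $-f(x_w,k(\eta),w)$, and to $h$ the small constant $y-h(x_w,k(\eta),w)$. Then $(x_w,\eta)$ is an equilibrium of the perturbed loop, with output $y$. By (T) it is the one which attracts $X_0\times\{\eta_0\}$. Hence $y_r=0$. ∎

We also record a linear fact.

**(S)** If the closed-loop matrix of (4) with a linear process is nonsingular, then $(M\ \ L)$ is onto and $(\xi,y)\mapsto(K\xi,y)$ is injective on its kernel. So the characteristic has dimension $p$.

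Indeed, $\dot\xi$ takes all values and lies in the range of $(M\ \ L)$. Also, $M\xi=0$ and $K\xi=0$ make $(0,\xi)$ a null vector of the closed loop.

### B. Two time scales

We call an equilibrium $(c,\lambda)$-GES if the distance to it decays with the factor $ce^{-\lambda t}$.

**Lemma 2.** *Consider*
$$\dot a=g_1(a,b),\qquad \dot b=\varepsilon g_2(a,b),$$
*with $g_1,g_2$ globally $\ell$-Lipschitz. Suppose that, for each constant $b$, the first equation has a $(c,\lambda)$-GES equilibrium $\bar a(b)$. Suppose also that the reduced system $\dot b=g_2(\bar a(b),b)$ has a $(c,\lambda)$-GES equilibrium $b^*$. Then there is $\varepsilon^*>0$, depending only on $(\ell,c,\lambda)$, such that $(\bar a(b^*),b^*)$ is GES for $0<\varepsilon\le\varepsilon^*$, with constants depending only on $(\ell,c,\lambda,\varepsilon)$.*

*Proof:* Below, $\kappa$ denotes constants depending only on $(\ell,c,\lambda)$. Let $\phi_t(a,b)$ be the flow of the first equation with $b$ frozen, and choose $T$ with $ce^{-\lambda T/2}\le\frac12$. For $t\le T$, $\phi_t$ is $\kappa$-Lipschitz in $(a,b)$. Hence
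$$|\bar a(b')-\bar a(b)|\le|\phi_T(\bar a(b'),b')-\phi_T(\bar a(b'),b)|+\tfrac12|\bar a(b')-\bar a(b)|,$$
and $\bar a$ is $2\kappa$-Lipschitz. Let
$$V(a,b)=\sup_{t\ge0}e^{\lambda t/2}|\phi_t(a,b)-\bar a(b)| .$$
The supremum is attained in $[0,T]$, so $V$ is $\kappa$-Lipschitz. It lies between $|a-\bar a(b)|$ and $c|a-\bar a(b)|$, and it decays at rate $\lambda/2$ along the frozen flow. Define $V_s(b)$ in the same way for the reduced system.

We have $|g_2(a,b)|\le\kappa(V+V_s)$. Along the full system, the upper Dini derivatives therefore satisfy
$$D^+V\le-\tfrac\lambda2V+\varepsilon\kappa(V+V_s),\qquad D^+V_s\le\varepsilon\big(-\tfrac\lambda2V_s+\kappa V\big).$$
This gives
$$D^+\Big(V+\tfrac{4\kappa}{\lambda}V_s\Big)\le-\Big(\tfrac\lambda2-\varepsilon\kappa-\tfrac{4\varepsilon\kappa^2}{\lambda}\Big)V-\varepsilon\kappa V_s ,$$
and the result follows. ∎

### C. A chain of integrators

Let $\Lambda$ be a path starting at $(I\ \ 0)$, with $P(t)+Q(t)G$ invertible on $[0,1]\times\mathcal G$. By compactness, there are $0=t_0<\dots<t_N=1$ and $\ell_0$ such that $(P_j\ \ Q_j)=\Lambda(t_j)$ satisfies, for all $G\in\mathcal G$,
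$$|P_j+Q_jG|\le\ell_0,\qquad\big|(P_{j+1}+Q_{j+1}G)(P_j+Q_jG)^{-1}-I\big|\le\tfrac12 .\tag{7}$$
The controller has states $v_0,\dots,v_{N-1}\in\mathbb R^m$ and is given by
$$u=v_0,\qquad \dot v_j=\varepsilon_j\,\big(v_{j+1}-P_{j+1}v_0-Q_{j+1}y\big),\quad 0\le j<N,\qquad v_N=0 .\tag{8}$$
Its characteristic is $\ker\Lambda(1)$. The first $j$ integrators enforce the static feedback $\Lambda(t_j)$. The next one, which is slower, then sees a process whose gain is close to the identity.

**Lemma 3.** *There are gains $\varepsilon_j>0$ and constants $c,\lambda>0$, depending only on $(\ell_0,N)$, with the following property. For every $C^1$ map $H:\mathbb R^m\to\mathbb R^p$ with $DH(\mathbb R^m)\subset\mathcal G$, the loop formed by (8) and $y=H(u)$ has a $(c,\lambda)$-GES equilibrium.*

*Proof:* Let $\Phi_j(u)=P_ju+Q_jH(u)$. These maps are $\ell_0$-Lipschitz, and $\Phi_0$ is the identity. Suppose $\Phi_j$ is a diffeomorphism of $\mathbb R^m$. By (7), the Jacobian of $\psi_j=\Phi_{j+1}\circ\Phi_j^{-1}$ is everywhere within $\frac12$ of $I$. By the contraction principle $\psi_j$ is a diffeomorphism, and so is $\Phi_{j+1}$. Moreover, for each constant $v$, the system
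$$\dot b=v-\psi_j(b)\tag{9}$$
has a $(1,\frac12)$-GES equilibrium.

Let $\Sigma_j$ be the system formed by the equations of $v_0,\dots,v_{j-1}$, with $v_j$ an arbitrary constant. We show by induction that it has a GES equilibrium, with constants independent of $v_j$ and $H$. With $\varepsilon_0=1$, $\Sigma_1$ is (9) for $j=0$.

Assume the claim for $\Sigma_j$. At its equilibrium $v_j=\Phi_j(v_0)$, so that $\Phi_{j+1}(v_0)=\psi_j(v_j)$. Hence $\Sigma_{j+1}$ has the form of Lemma 2, with $a=(v_0,\dots,v_{j-1})$, $b=v_j$, $\varepsilon=\varepsilon_j$, and with reduced system (9) for $v=v_{j+1}$. Its Lipschitz constants depend only on $\ell_0$, $N$ and the gains already chosen. Lemma 2 gives $\varepsilon_j$ and the claim for $\Sigma_{j+1}$.

The closed loop is $\Sigma_N$ with $v_N=0$. ∎

### D. From static to dynamic processes

**Lemma 4.** *Let Assumption 3 hold and let $X_0$, $\mathcal K$ be compact. Suppose that, for each $w$, the static loop*
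$$\dot\eta=F\big(\eta,H_w(k(\eta))\big)\tag{10}$$
*has a LES equilibrium $\eta_w$ attracting $\mathcal K$. Then, for all small $\varepsilon>0$ and all $w$, the point $(\pi(k(\eta_w),w),\eta_w)$ is LES for (1) with the $\varepsilon$-version of the controller, and it attracts $X_0\times\mathcal K$.*

*Proof:* By (T), $\eta_w$ is continuous in $w$. Let $e=x-\pi(k(\eta),w)$ and $b=\eta-\eta_w$. As $(e,b)\to0$, uniformly in $w$,
$$\dot e=(J_w+o(1))e+\varepsilon\,O(|e|+|b|),\qquad \dot b=\varepsilon\big[(J'_w+o(1))b+O(|e|)\big],$$
where $J_w,J'_w$ are Hurwitz and continuous in $w$. Let $\Pi_w,\Pi'_w$ solve their Lyapunov equations with right-hand side $-I$. On a neighborhood of $0$ independent of $\varepsilon$ and $w$, the derivative of $e^\top\Pi_we+b^\top\Pi'_wb$ is at most
$$-\tfrac12|e|^2-\tfrac\varepsilon2|b|^2+\kappa\varepsilon|e|(|e|+|b|)$$
for some constant $\kappa$. This is negative definite for small $\varepsilon$. So the equilibrium is LES, and it attracts the set $\{|e|\le\rho,\ |b|\le\rho\}$ for some $\rho\in(0,1)$ independent of $\varepsilon$ and $w$.

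It remains to reach this set. By (T), the solutions of (10) from $\mathcal K$ are uniformly bounded and are within $\rho/2$ of $\eta_w$ at a common time $T$. Let $\mathcal K_1$ be a closed ball containing their $1$-neighborhood. Let $R\ge1$ bound $|x_0-\pi(u,w)|$ on $X_0\times k(\mathcal K_1)\times W$.

Consider constant inputs in $k(\mathcal K_1)$ and $|e(0)|\le R$. By (T) we have a uniform bound $|e|\le R'$. For each $\delta\in(0,\rho)$ we also have $|e(t)|\le\delta/2$ after a uniform time $T_\delta$.

In closed loop, $\dot u=O(\varepsilon)$ as long as $\eta\in\mathcal K_1$ and $|e|\le R'+1$. So, for small $\varepsilon$, on any interval of length $2T_\delta$ starting with $|e|\le R$, the error $e$ stays within $\delta/2$ of the one obtained by freezing the input. Apply this successively on $[jT_\delta,(j+2)T_\delta]$, $j=0,1,\dots$. As long as $\eta\in\mathcal K_1$, we get $|e|<R'+1$, and $|e(t)|\le\delta$ for $t\ge T_\delta$.

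In the slow time $\varepsilon t$, the equation of $\eta$ thus differs from (10) by a bounded term up to time $\varepsilon T_\delta$, and by $O(\delta)$ afterwards. By Gronwall's inequality, the two solutions differ by $O(\delta+\varepsilon T_\delta)$ up to slow time $T$. Choose $\delta$, and then $\varepsilon$, so that this is less than $\rho/2$ and $\varepsilon T_\delta\le T$. Then $\eta$ stays in $\mathcal K_1$, and $|e|,|b|\le\rho$ at $t=T/\varepsilon$. ∎

## IV. Design of the Scheduled Regulator

Throughout this section Condition 1 holds.

### A. Integral action on the manifold $E$

**Lemma 5.** *There are a $C^1$ controller $\dot z=F_1(z,y)$, $u=k_1(z)\in\mathcal U$, and a continuous function $w\mapsto z_w$, such that $k_1(z_w)=u^*(w)$ and $(x^*(w),z_w)$ is a LES closed-loop equilibrium at which (6) holds.*

*Proof:* A $C^1$ submanifold is a $C^1$ retract of an open neighborhood [26, 3.1.20]. Let $\mathrm{pr}$ be such a retraction onto $E$. For $\vartheta\in\Theta$, let $\Gamma(\vartheta):\mathbb R^{m+p}\to T_\vartheta E$ be the pseudo-inverse of the injective map $d\iota(\vartheta)$. It is continuous in $\vartheta$. With $z=(\xi,\vartheta)$, consider
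$$\begin{aligned}
u&=\bar u(\mathrm{pr}\,\vartheta)+K(\vartheta)\xi,\\
\dot\xi&=M(\vartheta)\xi+L(\vartheta)\,[\,y-\bar y(\mathrm{pr}\,\vartheta)\,],\\
\dot\vartheta&=\varepsilon\Big(\mathrm{pr}\,\vartheta-\vartheta+\Gamma(\vartheta)\,[\,(u,y)-\iota(\mathrm{pr}\,\vartheta)\,]\Big),
\end{aligned}\tag{11}$$
and let $z_w=(0,\theta_w)$. At $(x^*(w),z_w)$, the state $\xi$ and both square brackets vanish. So, for any smooth coefficients $M,L,K,\Gamma$, this point is an equilibrium, and the Jacobian there involves only their values at $\theta_w$. We first study this Jacobian with the values given on $\Theta$.

Let $b$ be the variation of $\vartheta$ and let $R=d\,\mathrm{pr}(\theta_w)$, a projection onto $T_{\theta_w}E$. Write $(b_u,b_y)=d\iota(\theta_w)Rb$. For frozen $b$, the linearized $(x,\xi)$-system is Hurwitz by Condition 1. Since $-(b_u,b_y)$ lies in the characteristic, there is $\xi_b$ with
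$$K\xi_b=-b_u,\qquad M\xi_b-Lb_y=0 .$$
Hence the equilibrium of this system is $(0,\xi_b)$, and the variations of $u$ and $y$ vanish there. The reduced system is
$$\dot b=Rb-b-\Gamma\,d\iota\,Rb=-b .$$
By Lemma 2 and compactness of $W$, one $\varepsilon>0$ makes all the Jacobians Hurwitz. They form a compact set. So they remain Hurwitz when $M,L,K,\Gamma$ are replaced by smooth functions close enough to them on $\Theta$, and we make this replacement.

To obtain a globally defined controller with values in $\mathcal U$, multiply the right-hand sides of (11) by a smooth cutoff function of $z$. We take it equal to $1$ near $\{0\}\times\Theta$ and supported where (11) is defined and gives $u\in\mathcal U$.

By (S), the zero set of $F_1$ is a $p$-dimensional manifold near $(z_w,y^*(w))$. It contains the $p$-dimensional manifold $\{(0,\vartheta,\bar y(\vartheta)):\vartheta\in E\}$. The two therefore coincide near this point. Since $\bar y_r=0$, (6) holds. ∎

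### B. Start-up

**Lemma 6.** *Under Assumptions 1 and 2, the controller of Lemma 5 can be completed into a regulator on $X_0$ with the same operating points.*

*Proof:* We perform an experiment, steer in open loop, and then hand over to $(F_1,k_1)$.

By (T), there is $\rho>0$ such that, for each $w$, the equilibrium of Lemma 5 attracts
$$\{|x-x^*(w)|\le3\rho,\ |z-z_w|\le3\rho\}.\tag{12}$$
Also by (T), the feedback $\beta$ brings every $x_1\in X_1$ within $\rho$ of $x^*(w)$ at a common time $T'>0$. Let $u(t;x_1,w)$ be the input it generates. By compactness and continuous dependence, there is $\delta_1>0$ such that any input within $\delta_1$ of this one on $[0,T']$ brings $x_1$ within $2\rho$ of $x^*(w)$.

Choose $\delta$ such that $|x_1-x_1'|+d(w,w')<\delta$ implies that the two inputs are $\delta_1$-close and that $|z_w-z_{w'}|\le\rho$. Take $T$ and $u_\delta$ from Assumption 1, and consider the moments of the resulting output,
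$$\mu_i=\int_0^Tt^iy(t)\,dt,\qquad 0\le i\le q .$$
The pairs of points of $X_0\times W$ which violate (3) form a compact set. Each such pair gives two different continuous outputs, and hence differs in some moment. So there are $q$ and $\delta_2>0$ such that $|\mu-\mu'|<\delta_2$ implies (3).

Cover the compact set of possible vectors $\mu$ by finitely many open balls of radius $\delta_2$ centered in it. Let $(x_j,w_j)$ be a terminal state and a parameter associated with the $j$-th center. Take smooth functions $\varphi_j\ge0$ supported in these balls, whose sum is at most $1$ everywhere and equals $1$ on that compact set. Define
$$\Upsilon(t,\mu)=\sum_j\varphi_j(\mu)\,u(t;x_j,w_j)\in\mathcal U,\qquad \Psi(\mu)=\sum_j\varphi_j(\mu)\,z_{w_j}.$$
For the true moments, $\Upsilon(\cdot,\mu)$ is $\delta_1$-close to $u(\cdot;x(T),w)$, and $|\Psi(\mu)-z_w|\le\rho$.

The regulator has state $(\tau,\mu,z)$, starting at $0$. The clock obeys a smooth scalar equation, with $\dot\tau=1$ for $\tau\le T+T'+1$, whose solution then converges to a LES equilibrium. The other equations are as follows.

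| clock | $u$ | $\dot\mu_i$ | $\dot z$ |
|---|---|---|---|
| $\tau<T$ | $u_\delta(\tau)$ | $\tau^iy$ | $0$ |
| $T<\tau<T+T'$ | $\Upsilon(\tau-T,\mu)$ | $0$ | $\Psi(\mu)/T'$ |
| $\tau>T+T'$ | $k_1(z)$ | $-\mu_i$ | $F_1(z,y)$ |

At time $T+T'$ we have $|x-x^*(w)|\le2\rho$ and $|z-z_w|\le\rho$.

To remove the discontinuities, extend the inputs to $C^1$ functions $\mathbb R\to\mathcal U$. Pass from each row to the next by a smooth convex combination over a clock interval of length $\gamma<1$. By Gronwall's inequality, this changes the state at the end of the start-up by $O(\gamma)$, uniformly on $X_0\times W$. For small $\gamma$, the solution is therefore in (12) when the third row is fully active.

At the final equilibrium the dynamics of $\tau$, $\mu$ and $(x,z)$ are decoupled and LES, and (6) is inherited from Lemma 5. Lemma 1 concludes the proof. ∎

## V. Proofs of Propositions

### A. Proof of Proposition 1

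Sufficiency is Lemma 6. For necessity, consider a regulator and let $\theta_w=(\eta_w,y_w)$. This is continuous in $w$ by (T). Define
$$M=\frac{\partial F}{\partial\eta},\qquad L=\frac{\partial F}{\partial y},\qquad K=\frac{\partial k}{\partial\eta},\qquad \iota(\eta,y)=(k(\eta),y).\tag{13}$$
At $\theta_w$, the controller (4) stabilizes the linearized process. By (S), near $\theta_w$ the zero set of $F$ is a $p$-dimensional $C^1$ manifold with tangent space $\ker(M\ \ L)$, and $\iota$ is an immersion on it. The range of $d\iota(\theta_w)$ is the characteristic. By (6), $\iota$ maps a neighborhood of $\theta_w$ in this manifold into $Z$.

Let $E$ be the union over $w$ of such relatively open neighborhoods. Then Condition 1 holds. ∎

*Proof of Corollary 1:* Since $m=r$, we have $\dim Z=p$.

Suppose Condition 1 holds. Each linearization is stabilized by output feedback, which gives (a) and (b). The characteristic contains the range of $d\iota$, which is $Z$. If (c) failed, the linearization would have a nonzero steady state $(x,u)$ with $(u,y)\in Z$. This would give a nonzero equilibrium of the Hurwitz closed loop, which is impossible.

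Conversely, take $E=Z\cap(\mathcal U\times\mathbb R^p)$, with $\iota$ the inclusion and $\theta_w=(u^*(w),y^*(w))$. By injectivity and compactness, $\theta$ is a homeomorphism onto $\Theta$. By (b) and (c), each linearization augmented with an integrator of $y_r$ is stabilizable. By (a), it has an observer for $x$. Choose the feedback and observer gains from the Riccati equations with identity weights. They are continuous in $w$, and hence on $\Theta$. The characteristic of the resulting controller lies in $Z$ because of the integrator, and it has dimension $p$ by (S). So it equals $Z$, and Condition 1 holds. ∎

### B. Proof of Proposition 2

We first extract a path from an arbitrary linear controller.

**Lemma 7.** *Let $(M,L,K)$ be continuous on a compact metric space $\Theta$. Suppose that, for each $\vartheta\in\Theta$, the set $\mathcal G_\vartheta$ of matrices $G$ for which $M+LGK$ has no eigenvalue in $[0,\infty)$ is nonempty. Then there is a continuous $\Lambda=(P\ \ Q)$ on $[0,1]\times\Theta$ such that*

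- $\Lambda(0,\vartheta)=(I\ \ 0)$;
- $\ker\Lambda(1,\vartheta)$ *is the characteristic at $\vartheta$;*
- $P(t,\vartheta)+Q(t,\vartheta)G$ *is invertible for all $t$ and all $G\in\mathcal G_\vartheta$.*

*Proof:* For $s\ge0$, let
$$S(s,\vartheta)=\{(K\xi,y):\ s\xi=M\xi+Ly\}.$$
Apply (S) with $M-sI$ in place of $M$ and with the process $y=Gu$, $G\in\mathcal G_\vartheta$. It shows that $S$ is the injective image of the kernel of a surjective matrix. So $S$ is a $p$-dimensional subspace depending continuously on $(s,\vartheta)$.

For large $s$ it is $\{(K(sI-M)^{-1}Ly,\,y):y\in\mathbb R^p\}$. It thus extends continuously by $S(\infty,\vartheta)=\{0\}\times\mathbb R^p$.

Put $s=(1-t)/t$. The orthogonal complements $S^\perp$ form a vector bundle of rank $m$ over $[0,1]\times\Theta$, equal to $\mathbb R^m\times\{0\}$ at $t=0$. By homotopy invariance of vector bundles [27, Chapter 3], the standard frame at $t=0$ extends to a continuous frame. Take its vectors as the rows of $\Lambda$, so that $\ker\Lambda=S$.

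Finally, let $t>0$, $G\in\mathcal G_\vartheta$ and $(P+QG)v=0$. Then $(v,Gv)\in S$, so $v=K\xi$ with $s\xi=(M+LGK)\xi$. This forces $\xi=0$, and hence $v=0$. ∎

*1 ⇒ 2.* We apply Proposition 1 to the static family. Assumption 2 is void. For Assumption 1, the pairs $(H,H')$ at distance at least $\delta$ form a compact set. Finitely many points of $\mathcal U$ therefore separate all of them, and we take a $C^1$ input visiting these points.

By compactness of $[0,1]\times\mathcal H$, one partition and one $\ell_0$ give (7) for all the paths $\Lambda(\cdot,\theta_H)$, each with its own gain $G=DH(u^*(H))$. With the gains of Lemma 3, the chain (8) is a linear controller depending continuously on $\theta_H$. It stabilizes $y=Gu$. Its characteristic $\ker\Lambda(1,\theta_H)$ contains the range of $d\iota(\theta_H)$.

So Condition 1 holds, and the static family has a regulator. Lemma 4 transfers its stability properties to any family as in item 2. Property (6) is the same for $F$ and $\varepsilon F$, so Lemma 1 gives item 2.

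*2 ⇒ 3 and 2 ⇒ 4.* These are particular cases.

*3 ⇒ 1.* Fix $x_0\in X_0$ and move the first order lag into the controller:
$$\dot x=-x+y',\qquad\dot\eta=F(\eta,x),\qquad u=k(\eta,x).\tag{14}$$
This system has the form (2), with input $y'$ and initial state $(x_0,\eta_0)$. Since $x=y'$ at equilibria, it is a regulator for the static family $y'=H(u)$. Its equilibria define operating points, which are continuous by (T). Necessity in Proposition 1 gives a schedule and matrices for which $M+L\,DH(u^*(H))\,K$ is Hurwitz at $\theta_H$. Lemma 7 gives Condition 2.

*4 ⇒ 1.* By injectivity and compactness we may identify $W$ with $\mathcal H$. Section V-A gives a schedule and the matrices (13), which do not depend on $\varepsilon$. Let
$$G_w(s)=D_w+C_w(sI-A_w)^{-1}B_w,$$
so that $G_w(0)=DH_w(u^*(w))$. Up to a power of $\varepsilon$, the closed-loop characteristic polynomial evaluated at $\varepsilon s$ is
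$$\det(\varepsilon sI-A_w)\,\det\big(sI-M-L\,G_w(\varepsilon s)K\big).$$
For all small $\varepsilon$, the second factor has no zero in $\operatorname{Re}s\ge0$. Taking $s=0$ shows that $M+LG_w(0)K$ is nonsingular. Letting $\varepsilon\to0$ and using Hurwitz's theorem on limits of holomorphic functions shows that it has no eigenvalue with positive real part. Lemma 7 again gives Condition 2. ∎

### C. Proof of Proposition 3

*1 ⇒ 2.* Take the chain (8). By Lemma 3, its static loops with the processes of $\mathcal P(\mathcal G,\ell,c,\lambda)$ are GES, with uniform constants. Lemma 2, with $a=x$ and $b=(v_0,\dots,v_{N-1})$, gives one $\varepsilon^*$ for the whole class. At any equilibrium of (8) we have $(u,y)\in\ker\Lambda(1)\subset Z$, so $y_r=0$.

Using Lemma 4 in place of Lemma 2 proves the last statement of the proposition.

*2 ⇒ 3.* Since $\mathcal G$ is bounded, all the processes (5) lie in one class $\mathcal P(\mathcal G,\ell,1,1)$.

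*3 ⇒ 1.* Move the lag into the controller as in (14), and call the result $(F,k)$ again. Its loop with $y=H(u+d_u)+d_y$ has a GAS and LES equilibrium with $y_r=0$. In particular this equilibrium is unique.

Every zero $(\eta,y)$ of $F$ is an equilibrium for suitable offsets, and hence satisfies $y_r=0$. Fix one zero $(\eta^\circ,y^\circ)$, and let $(M,L,K)$ be given by (13) at this point. Given $G=DH(v)\in\mathcal G$, choose
$$d_u=v-k(\eta^\circ),\qquad d_y=y^\circ-H(v).$$
Then $\eta^\circ$ is the equilibrium of the corresponding loop. So $M+LGK$ is Hurwitz for every $G\in\mathcal G$.

By (S), $\ker(M\ \ L)$ is the tangent space to the zero set of $F$ at $(\eta^\circ,y^\circ)$. The characteristic therefore lies in $Z$. Lemma 7, with $\Theta$ a single point, gives Condition 3. ∎

*Proof of Corollary 2:* Under Condition 3, $\ker\Lambda(1)$ and $Z$ both have dimension $p$, so they are equal. If $G_rv=0$, then $(v,Gv)\in\ker\Lambda(1)$, and hence $v=0$.

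Conversely, let $G_0$ be a star center. Take $P(t)=(1-t)I$ and $Q(t)=t\,(G_0^{-1}\ \ 0)$. Then $\ker\Lambda(1)=Z$, and
$$P(t)+Q(t)G=G_0^{-1}\big[(1-t)G_0+tG_r\big]$$
is invertible. ∎

## VI. Illustration via an Actuator with Phase Distortion

Let $m=p=r=2$ and let $R_\alpha$ be the rotation of angle $\alpha$. We consider (5) with
$$H(v)=R_{\alpha(|v|)}\,v ,$$
where $\alpha$ is smooth and constant near $0$. This is a simple baseband model of an amplifier whose phase depends on the amplitude. With $e=v/|v|$, $\sigma=|v|\alpha'(|v|)$ and $J=R_{\pi/2}$, we have
$$DH(v)=R_\alpha(I+\sigma Jee^\top),\qquad\det DH=1,\qquad\operatorname{tr}DH=2\cos\alpha-\sigma\sin\alpha .\tag{15}$$

### A. Regulation beyond pure integral control

Suppose the function $\alpha$ is unknown, but
$$|\alpha|\le\bar\alpha<\pi,\qquad|\sigma|\le\bar\sigma,\qquad\bar\sigma\tan(\bar\alpha/2)<2 .$$
Let $\mathcal G$ be the compact set of matrices (15) within these bounds. On $\mathcal G$,
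$$\operatorname{tr}G+2=2\cos^2(\alpha/2)\,\big[2-\sigma\tan(\alpha/2)\big]>0,$$
and therefore
$$\det[(1-t)I+tG]=(1-2t)^2+t(1-t)(\operatorname{tr}G+2)>0\qquad\forall t\in[0,1].$$
Condition 3 holds. One linear controller gives global exponential regulation for all these distortions and all offsets.

If $\bar\alpha\ge\pi/2$, no controller $\dot z=-\varepsilon y$, $u=k(z)$, the form used in [7], can do this. Indeed, the class contains $H(v)=\pm Jv$. With zero offsets, these two processes share the closed-loop equilibrium $x=0$, $z=z^*$, where $k(z^*)=0$. The closed-loop eigenvalues solve $s^2+s+\varepsilon\nu=0$, where $\nu$ is an eigenvalue of $\pm J\,Dk(z^*)$. Stability requires $\operatorname{Re}\nu>0$, which cannot hold for both signs.

### B. A known model for which no regulator exists

Now let $\alpha$ be known, equal to $0$ near $0$ and to $2\pi$ on $[1,\infty)$. Let the offsets satisfy $|d_u|,|d_y|\le1$. The process is a contraction, its state is measured, and $H$ is a bi-Lipschitz diffeomorphism. Every linearization is controllable, observable and free of zeros, so (a)–(c) hold everywhere.

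Yet this family has no regulator, of any order, on any $X_0$. Otherwise Condition 2 would hold by Proposition 2. Consider the offsets
$$d_u=se_1,\qquad d_y=-H(se_1),\qquad s\in[0,1],$$
where $e_1=(1,0)^\top$. All of them give $(u^*,y^*)=(0,0)$. So $\theta$ is constant along this arc, and there is a single path $\Lambda$.

Since $\ker\Lambda(1)=Z$, we have $P(1)=0$ and $Q(1)$ is invertible. Then $P(t)+Q(t)DH(se_1)$ contracts the closed loop $s\mapsto Q(1)DH(se_1)$ within the invertible matrices. But scaling $\sigma$ to $0$ in (15) deforms the loop $DH(se_1)$ into $R_{\alpha(s)}$, which makes one full turn. This is a contradiction.

Small offsets can be rejected by a pure integrator, since $H$ is the identity near $0$. The restriction to small perturbations is thus a property of the problem itself.

### C. The condition is finer than a winding number

Let $a_j$ and $b_j$ be the unit vectors at angles $2\pi j/3$ and $2\pi j/3+5\pi/6$. Let $\mathcal G$ consist of the six matrices with columns
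$$(a_j,\ b_j),\qquad(a_{j+1},\ b_j),\qquad j=0,1,2 .$$
All have determinant $\frac12$, so they pass the determinant sign test of [11].

Suppose Condition 3 holds. By continuity in $t$, $\det(P(t)+Q(t)G)$ is positive on $\mathcal G$. It is affine in each column of $G$, and consecutive matrices differ in one column. So it is positive on the whole hexagon joining them. As above, the path then contracts this hexagon within the invertible matrices. This is impossible, since the first column turns once around the origin.

Condition 3 therefore fails for these six gains. It also fails for the contractible arc formed by five sides of the hexagon. Contractibility of the set of gains is not enough for regulation.

## VII. Conclusions

We have given necessary and sufficient conditions for robust regulation under constant uncertainty of arbitrary size. Under Assumptions 1 and 2, the problem for a compact family is equivalent to a scheduled linear one. For stable processes described by their steady-state data, non-resonance is replaced by the existence of nonsingular paths of static feedbacks. For global regulation under arbitrary offsets, with a compact set of gains, a single path is necessary. It is also sufficient, through a linear controller, for the uniformly Lipschitz and exponentially stable processes with these gains.

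The necessity statements concern time-invariant $C^1$ controllers with an exponentially stable equilibrium. They do not cover switching, persistently excited or adaptive schemes which give up these properties. The designs may be slow, and we have not optimized their order or their transients.

## References

[1] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1508.00476.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] E. J. Davison, "Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[4] H. K. Khalil, "Universal integral controllers for minimum-phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

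[5] S. Seshagiri and H. K. Khalil, "Robust output feedback regulation of minimum-phase nonlinear systems using conditional integrators," *Automatica*, vol. 41, 2005.

[6] C. A. Desoer and C.-A. Lin, "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[7] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:2003.01348.

[8] M. Giaccagli, D. Astolfi, V. Andrieu and L. Marconi, "Sufficient conditions for global integral action via incremental forwarding for input-affine nonlinear systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo, "A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

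[10] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

[11] M. Morari, "Robust stability of systems with integral control," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] A. N. Gündeş, "Simultaneous stabilization of MIMO systems with integral action controllers," *Automatica*, vol. 44, 2008.

[13] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2010.08794.

[15] J. Huang and W. J. Rugh, "On a nonlinear multivariable servomechanism problem," *Automatica*, vol. 26, 1990.

[16] I. Kaminer, A. M. Pascoal, P. P. Khargonekar and E. E. Coleman, "A velocity algorithm for the implementation of gain-scheduled controllers," *Automatica*, vol. 31, 1995.

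[17] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Information and Control*, vol. 51, 1981.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[19] Yu. L. Gaponenko, "The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator," *USSR Comput. Math. Math. Phys.*, vol. 26, 1986.

[20] A. Saberi and H. K. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[21] F. C. Hoppensteadt, "Singular perturbations on the infinite interval," *Trans. Amer. Math. Soc.*, vol. 123, 1966.

[22] C. Martin and R. Hermann, "Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants," *SIAM J. Control Optim.*, vol. 16, 1978.

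[23] D. C. Youla, J. J. Bongiorno and C. N. Lu, "Single-loop feedback stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[24] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Systems*, vol. 6, 1993.

[25] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[26] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[27] D. Husemoller, *Fibre Bundles*, 3rd ed. Springer, 1994.
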